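# How large is the set of asymptotically stationary points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every local minimizer of a nonsmooth program with constraints $0\in\Phi(x)\subset\mathbb R^m$ is asymptotically Mordukhovich-stationary. We ask how many points share this property when the data are definable in an o-minimal structure. Suppose that the componentwise products of multipliers and residuals are required to approach a finite union $Q$ of convex polyhedral cones. We determine the largest dimension which the stationary set can have under a generic linear perturbation of the objective. In a polynomially bounded structure, it equals the maximum of $\dim(Q\cap a^\perp)$ over all positive vectors $a$ with entries in the field of exponents. In every other structure, it equals $m-1$ for all $Q$. A Sard theorem holds precisely when this number is zero. In particular, a semialgebraic program has only finitely many objective values at its complementary approximate KKT points, without any constraint qualification. This fails for approximate KKT points, and it fails for complementary ones once the exponential function is admitted.

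## 1 Introduction

Sequential optimality conditions are attractive because they hold at all local minimizers and describe the limit points of many algorithms. In nonlinear programming, the best known ones are the approximate KKT condition (AKKT), the approximate gradient projection condition (AGP), and the complementary approximate KKT condition (CAKKT), see [2, 3, 4, 15]. Mehlitz [16] extended the first of these to the program

$$
f(x)\to\min,\qquad 0\in\Phi(x), \tag{P}
$$

where $f\colon\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous and $\Phi\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph. A point $\bar x$ of the feasible set $M:=\Phi^{-1}(0)$ is called *AM-stationary* if

$$
\varepsilon_k\in\partial f(x_k)+D^*\Phi(x_k,y_k)(\lambda_k),\qquad (x_k,y_k,\varepsilon_k)\to(\bar x,0,0) \tag{1.1}
$$

holds for suitable sequences. The multipliers $\lambda_k$ may be unbounded. It is shown in [16] that this condition is strictly stronger than the Fritz–John-type condition, and that it reduces to M-stationarity under a qualification condition named AM-regularity.

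This leaves open how selective (1.1) is when AM-regularity fails. Classical stationarity provides a benchmark for semialgebraic and, more generally, definable data. There are finitely many stationary values, see [5], and a generic linear perturbation of $f$ leaves finitely many stationary points, see [10, 11]. We ask what remains of these two facts for AM-stationarity, and what has to be added to (1.1) in order to restore them.

To treat the known refinements of (1.1) together, we require the vector of products $\lambda_{k,i}y_{k,i}$ to approach a finite union $Q$ of convex polyhedral cones. AM-stationarity corresponds to $Q=\mathbb R^m$, CAKKT to $Q=\{0\}$, and AGP to the product of an orthant and a subspace. For semialgebraic data, we prove that the worst-case dimension of the stationary set under generic linear perturbations is exactly

$$
\max\{\dim(Q\cap a^\perp)\mid a\in\mathbb Q^m,\ a_1,\dots,a_m>0\},
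$$

and that the set of stationary values is always finite if and only if this number is zero. Theorems 3.6 and 3.7 give the answer for every o-minimal structure. It depends on the growth of the definable functions and even on the arithmetic of $Q$, see Example 3.9.

We are not aware of earlier work on this question, but several results are closely related. In [6, 10], generic perturbations of the constraints are used to obtain qualification conditions, whereas our constraints stay fixed and may be degenerate everywhere. Schechtman [21] stratifies the limits of gradients of a definable one-parameter family of functions, while the perturbation $y$ in (1.1) has $m$ independent components. Andreani, Martínez, and Svaiter [4] derive CAKKT for augmented Lagrangian limits from a Łojasiewicz-type inequality. Prado, Santos, and Simões [19] use desingularization to characterize CAKKT for analytic constraints by means of a weighted sum of the complementarity products. Lemma 3.4(c) is a nonsmooth relative of their observation.

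The closest geometric results come from microlocal analysis. For holomorphic functions $g_i$, the limits of $\sum_i s_i\,dg_i/g_i$ as $s\to0$ form a Lagrangian variety. Over the zero set of $\prod_i g_i$, the finite limits of $s$ along which these covectors converge lie in hyperplanes with nonnegative integer normals. These facts go back to Kashiwara and Kawai [12] and to Briançon, Maisonobe, and Merle [7]; see the introduction of [14] for an account and [13, Section 8.3] for a real counterpart involving products of norms. For analytic constraints, the case $Q=\{0\}$ of Theorem 3.6 is essentially an optimization reading of the first fact. Our proof is independent of these results. It covers set-valued constraints, all cones $Q$ as above, and unbounded products $\lambda_{k,i}y_{k,i}$.

Section 2 collects tools from variational analysis and o-minimal geometry. Section 3 contains the dimension formula and the Sard theorem. In Section 4, we apply them to asymptotic regularity and to nonlinear and semidefinite programs. Section 5 concludes.

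## 2 Notation and preliminaries

### 2.1 Basic notation

We write $\lambda\odot y$ for the componentwise product of two vectors and $P_L$ for the orthogonal projection onto a subspace $L$. For matrices of equal size, we set $[A,B]:=A^\top B-B^\top A$.

The symbols $\partial f$ and $\mathcal N_A$ denote the limiting subdifferential and the limiting normal cone, see [20]. The relation $x^*\in D^*\Phi(x,y)(\lambda)$ means $(x^*,-\lambda)\in\mathcal N_{\operatorname{gph}\Phi}(x,y)$. Following [16], we use

$$
\mathcal M(x,y):=\bigcup_{\lambda\in\mathbb R^m}D^*\Phi(x,y)(\lambda).
$$

A *disjunctive cone* is a nonempty finite union of convex polyhedral cones. We call the relative interiors of the faces of these cones its *pieces*. There are finitely many pieces, they cover the disjunctive cone, and each is convex and open in its linear span.

### 2.2 Definable sets

We fix an o-minimal structure $\mathfrak S$ on the real field, and *definable* refers to $\mathfrak S$. The following facts can be found in [8, 9].

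* *Monotonicity.* A definable function on $(0,\tau)$ has a limit in $[-\infty,\infty]$ as $t\searrow0$.
* *Choice.* A definable set-valued mapping with nonempty values has a definable selection.
* *Decomposition.* Given finitely many definable sets and maps, there is a compatible finite decomposition into $C^2$ cells on which the maps are $C^2$. Definable sets admit finite definable Whitney stratifications.
* *Dimension.* Nonempty definable sets satisfy $\dim(\operatorname{cl}A\setminus A)<\dim A$. If $A$ is a definable subset of a product, then the set $B_j$ of base points with $j$-dimensional fiber is definable, and the part of $A$ above it has dimension $\dim B_j+j$.

We set $\dim\varnothing:=-\infty$. A statement holds for *generic* $v\in\mathbb R^n$ if it holds outside a definable set of dimension less than $n$.

The structure is *polynomially bounded* if each definable function $\mathbb R\to\mathbb R$ is bounded by a polynomial near $+\infty$. Otherwise, $\exp$ is definable, by Miller's dichotomy [17]. The *field of exponents* $\mathbb K$ consists of all $a\in\mathbb R$ for which $t\mapsto t^a$, $t>0$, is definable. The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures with $\mathbb K=\mathbb Q$. Adjoining all real powers gives polynomially bounded structures with $\mathbb K=\mathbb R$, see [18].

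We also need the following result, see [18, Proposition 5.2].

* *Uniform asymptotics.* Let $\mathfrak S$ be polynomially bounded and let $h\colon U\times(0,\tau)\to\mathbb R$ be definable. Then there is a finite set $E\subset\mathbb K$ such that, for each $z\in U$, either $h(z,t)=0$ for all small $t$, or $t^{-a}h(z,t)$ has a finite nonzero limit as $t\searrow0$ for some $a\in E$.

From now on, $f$ and $\Phi$ are assumed to be definable.

### 2.3 Definable families

A *family* is a definable map $h=h(z,t)$ on $U\times(0,\tau)$, where $U\subset\mathbb R^d$ is nonempty and open. We write

$$
h':=\partial_zh,\qquad \dot h:=t\,\partial_th .
$$

Limits of families are taken as $t\searrow0$, pointwise in $z$.

*Shrinking* means replacing $U$ by an open ball contained in it and decreasing $\tau$. After shrinking, a given family is $C^2$, and its domain lies in one member of a given finite definable cover. Indeed, consider a compatible cell decomposition. Above an open cell in $U$, the lowest cell in $U\times(0,\tau)$ has the form $\{0<t<\zeta(z)\}$ with $\zeta$ continuous and positive, so it contains a smaller product set. We always shrink so that the finitely many definable maps under consideration are $C^2$.

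The first lemma is of a standard type. We include its short proof.

**Lemma 2.1.** *Let $h$ be a real-valued family. After shrinking, the following assertions hold.*

*(a) If $h$ has a finite limit $\bar h$, then $h'\to\bar h'$ and $\dot h\to0$.*

*(b) Let $\mathfrak S$ be polynomially bounded. Then either $h\equiv0$, or $h$ has no zeros, $h'/h$ has a finite limit, and $\dot h/h\to a$ for a constant $a\in\mathbb K$. In the second case, $h\to0$ implies $a>0$.*

*Proof.* (a) Subtracting $\bar h$, we may assume $\bar h=0$. The limit of $\dot h$ exists by monotonicity. If it were nonzero, integration would show that $h$ is unbounded as $t\searrow0$.

The limit $g_j(z)$ of $\partial_{z_j}h(z,t)$ exists as well and is definable. Suppose that $g_j>0$ on a set with nonempty interior. Since $\min(g_j,1)$ is continuous on some ball in this set, we have $g_j>c$ on a smaller ball for some $c>0$. Shrinking inside this ball, we obtain $\partial_{z_j}h>c$ on the whole domain. The mean value theorem now contradicts $h\to0$. The same argument applies to $\{g_j<0\}$. Hence all sets $\{g_j\ne0\}$ have dimension less than $d$ and can be avoided by shrinking.

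(b) By uniform asymptotics and shrinking, either $h\equiv0$, or $h=t^au$ where $a\in\mathbb K$ is constant and the family $u$ has no zeros and a finite nonzero limit. We have $h'/h=u'/u$ and $\dot h/h=a+\dot u/u$, so (a) applies. If $h\to0$, then clearly $a>0$. ∎

Next, we record a version of the projection formula from [5].

**Lemma 2.2.** *Let $x,y,\lambda,v$ be definable $C^1$ maps on an open set such that $f\circ x$ is $C^1$ and*

$$
v\in\partial f(x)+D^*\Phi(x,y)(\lambda) \tag{2.1}
$$

*holds everywhere. Then $v^\top dx=d(f\circ x)+\lambda^\top dy$.*

*Proof.* Fix Whitney stratifications of $\operatorname{epi}f$ and $\operatorname{gph}\Phi$. A regular normal is orthogonal to the stratum through its base point. By Whitney's condition (a), so is a limiting normal.

On a dense open subset of the domain, each of the maps $(x,f\circ x)$ and $(x,y)$ locally takes its values in a single stratum. At a point of this subset, choose $s\in\partial f(x)$ with $v-s\in D^*\Phi(x,y)(\lambda)$. Then $s^\top dx=d(f\circ x)$ and $(v-s)^\top dx=\lambda^\top dy$. We add these equations and extend the result by continuity. ∎

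The last lemma of this section turns such identities into statements about size.

**Lemma 2.3.** *Let $A\subset\mathbb R^n\times\mathbb R^n$ be definable and set $A(v):=\{x\mid(x,v)\in A\}$.*

*(a) Assume that each definable map $(\bar x,\bar v)\colon U\to A$ satisfies $\operatorname{rank}[\bar v',\bar x']\le2r$ after shrinking. Then $\dim A\le n+r$, and $\dim A(v)\le r$ for generic $v$.*

*(b) Assume that each definable map $(\bar x,\bar v)\colon U\to A$ satisfies*

$$
(f\circ\bar x)'=\bar v^\top\bar x' \tag{2.2}
$$

*after shrinking. Then (a) applies with $r=0$, and $f(A(0))$ is finite.*

*Proof.* (a) Let $d:=\dim A\ge1$ and parametrize a $d$-dimensional cell of $A$ by an immersion $(\bar x,\bar v)$ with Jacobian $E\in\mathbb R^{2n\times d}$. We have $[\bar v',\bar x']=E^\top JE$ for an invertible matrix $J\in\mathbb R^{2n\times2n}$. Sylvester's rank inequality gives $2d-2n\le2r$. The fiber dimension formula yields the second claim.

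(b) Differentiating (2.2) shows that $\bar v'^\top\bar x'$ is symmetric, i.e., $[\bar v',\bar x']=0$. If $f(A(0))$ were infinite, it would contain an open interval $U$. Definable choice would give $\bar x\colon U\to A(0)$ with $f(\bar x(z))=z$. This contradicts (2.2) with $\bar v=0$. ∎

## 3 The size of the asymptotically stationary set

### 3.1 Asymptotic stationarity relative to a cone

Let $Q\subset\mathbb R^m$ be a disjunctive cone.

**Definition 3.1.** A point $\bar x\in M$ is *$Q$-stationary* for (P) if there are sequences satisfying (1.1) and

$$
\operatorname{dist}(\lambda_k\odot y_k,Q)\to0 .
$$

We denote by $S_Q(v)$ the set of $Q$-stationary points for the objective $f_v(x):=f(x)-v^\top x$, and we set $\Sigma_Q:=\{(x,v)\mid x\in S_Q(v)\}$.

Thus $(\bar x,\bar v)\in\Sigma_Q$ holds if and only if, for each $t>0$, there are $x,y,\lambda,v$ satisfying (2.1) and $\nu\in Q$ such that

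$$
\|x-\bar x\|+\|v-\bar v\|+\|y\|+\|\lambda\odot y-\nu\|<t. \tag{3.1}
$$

In particular, $\Sigma_Q$ is definable.

For $Q=\mathbb R^m$, we recover AM-stationarity. Every other choice of $Q$ also yields a necessary optimality condition. Indeed, at a local minimizer $\bar x$, the proof of [16, Theorem 3.2] provides sequences satisfying (1.1) with $\lambda_k=ky_k$ and $\frac k2\|y_k\|^2\le f(\bar x)-f(x_k)$. Hence $\lambda_k\odot y_k\to0\in Q$.

**Definition 3.2.** Let $\mathbb K^m_{>0}$ be the set of vectors in $\mathbb K^m$ with positive entries. The *defect* of $Q$ in $\mathfrak S$ is

$$
\delta(Q):=\begin{cases}\max\limits_{a\in\mathbb K^m_{>0}}\dim(Q\cap a^\perp)&\text{if }\mathfrak S\text{ is polynomially bounded,}\\[1ex] m-1&\text{otherwise.}\end{cases}
$$

We will encounter hyperplanes $a^\perp$ which merely touch a piece of $Q$. The following lemma deals with them.

**Lemma 3.3.** *Let $\mathfrak S$ be polynomially bounded, let $F$ be a piece of $Q$ with span $L$, and let $a\in\mathbb K^m_{>0}$ satisfy $\operatorname{cl}F\cap a^\perp\ne\{0\}$. Then $1\le\dim(L\cap a^\perp)\le\delta(Q)$.*

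*Proof.* The first inequality is clear, and so is the second if $L\subset a^\perp$. Assume $L\not\subset a^\perp$ and fix a nonzero $\bar\nu\in\operatorname{cl}F\cap a^\perp$. For $\nu\in F$ close to $\bar\nu$, the vector

$$
b:=a-\frac{a^\top\nu}{\|\nu\|^2}\,\nu
$$

is close to $a$. Hence it is positive and satisfies $L\not\subset b^\perp$. Since $b^\top\nu=0$ and $F$ is open in $L$, the functional $b^\top$ takes both signs on $F$. The same is true for a positive rational vector $c$ close to $b$. By convexity, $c^\perp$ meets $F$. Therefore $\dim(F\cap c^\perp)=\dim L-1=\dim(L\cap a^\perp)$. ∎

### 3.2 Upper bounds

Let $(\bar x,\bar v)\colon U\to\Sigma_Q$ be definable. We call a family $(x,y,\lambda,v,\nu)$ *admissible* if it satisfies (2.1), $\nu$ takes its values in $Q$, and

$$
x\to\bar x,\qquad v\to\bar v,\qquad y\to0,\qquad e:=\lambda\odot y-\nu\to0 .
$$

Admissible families exist by (3.1) and definable choice. Neither $\lambda$ nor $\nu$ has to be bounded. By Lemma 2.1(a), we may assume after shrinking that

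$$
\begin{gathered}
x'\to\bar x',\qquad v'\to\bar v',\qquad e'\to0,\qquad (f\circ x)'\to(f\circ\bar x)',\\
\dot x\to0,\qquad\dot v\to0,\qquad\dot e\to0,\qquad t\,\partial_t(f\circ x)\to0 .
\end{gathered} \tag{3.2}
$$

**Lemma 3.4.** *Let $\mathfrak S$ be polynomially bounded and fix an admissible family. After shrinking, $\nu$ takes its values in one piece $F$ of $Q$, and there are $a\in\mathbb K^m_{>0}$ and a $C^2$ map $\varphi\colon U\times(0,\tau)\to\mathbb R^m$ with the following properties.*

*(a) We have $v^\top dx=d(f\circ x)+(\nu+e)^\top d\varphi$.*

*(b) The derivative $\varphi'$ has a finite limit, and $\dot\varphi\to a$.*

*(c) We have $\nu\to0$ on all of $U$, or $\operatorname{cl}F\cap a^\perp\neq\{0\}$.*

*Proof.* The preimages of the pieces form a finite definable cover of the domain, which gives $F$. Apply Lemma 2.1(b) to each $y_i$. If $y_i$ has no zeros, set $\varphi_i:=\log|y_i|$ and let $a_i>0$ be the exponent from that lemma. If $y_i\equiv0$, set $\varphi_i:=\log t$ and $a_i:=1$. Then (b) holds. In both cases we have $dy_i=y_i\,d\varphi_i$, so (a) follows from Lemma 2.2.

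Evaluating (a) on the vector field $t\,\partial_t$ and using (3.2) and (b), we obtain

$$
\nu^\top\dot\varphi=v^\top\dot x-t\,\partial_t(f\circ x)-e^\top\dot\varphi\to0 .
$$

Suppose that $\nu(z,t)\not\to0$ for some $z$. By monotonicity, $\|\nu(z,t)\|$ has a limit in $(0,\infty]$, and $\nu(z,t)/\|\nu(z,t)\|$ converges to a unit vector $\bar\nu\in\operatorname{cl}F$. Dividing the last display by $\|\nu\|$ gives $\bar\nu^\top a=0$. ∎

The next proposition is the core of the argument. Since $\nu$ may diverge, we cannot pass to the limit in the individual terms of Lemma 3.4(a). Instead, we bound the rank of the exterior derivative before taking the limit.

**Proposition 3.5.** *Let $(\bar x,\bar v)\colon U\to\Sigma_Q$ be definable. After shrinking, the following assertions hold.*

*(a) If $\delta(Q)=0$, then (2.2) is valid.*

*(b) If $\mathfrak S$ is polynomially bounded, then $\operatorname{rank}[\bar v',\bar x']\le2\delta(Q)$.*

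*Proof.* First, let $\mathfrak S$ be polynomially bounded. Choose an admissible family and apply Lemma 3.4. If $\nu\to0$ on $U$, then

$$
v^\top x'-(f\circ x)'=(\nu+e)^\top\varphi'\to0 .
$$

Hence (2.2) holds, and consequently $[\bar v',\bar x']=0$. By Lemmas 3.3 and 3.4(c), this case must occur if $\delta(Q)=0$.

Otherwise, the same lemmas give $\dim(L\cap a^\perp)\le\delta(Q)$, where $L$ is the span of $F$. Fix $z\in U$, set $\ell:=P_La$, and define row vectors

$$
\gamma(t):=\begin{cases}0&\text{if }\ell=0,\\ -\,\ell^\top\varphi'(z,t)\big/\ell^\top\dot\varphi(z,t)&\text{if }\ell\ne0 .\end{cases}
$$

Since $\ell^\top\dot\varphi\to\|\ell\|^2$, these are well defined and bounded for small $t$. For a $C^1$ map $h$ on $U\times(0,\tau)$, put

$$
Dh:=h'(z,t)+\dot h(z,t)\,\gamma(t).
$$

This is the differential of $h$ at $(z,t)$ composed with the linear map $\zeta\mapsto(\zeta,t\gamma(t)\zeta)$.

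The exterior derivative of the identity in Lemma 3.4(a) reads

$$
\sum_{j=1}^n dv_j\wedge dx_j=\sum_{i=1}^m(d\nu_i+de_i)\wedge d\varphi_i .
$$

Pulling it back by the above linear map yields

$$
[Dv,Dx]=[D\nu,D\varphi]+[De,D\varphi].
$$

By (3.2) and the boundedness of $\gamma$, we have $Dx\to\bar x'(z)$, $Dv\to\bar v'(z)$, and $De\to0$. Moreover, $D\varphi$ is bounded by Lemma 3.4(b). It follows that

$$
[D\nu,D\varphi]\to[\bar v'(z),\bar x'(z)]. \tag{3.3}
$$

The columns of $D\nu$ belong to $L$, so $[D\nu,D\varphi]=[D\nu,P_LD\varphi]$. The choice of $\gamma$ ensures $a^\top P_LD\varphi=\ell^\top D\varphi=0$. Thus the columns of $P_LD\varphi$ belong to $L\cap a^\perp$, and the matrices on the left of (3.3) have rank at most $2\delta(Q)$. The rank is lower semicontinuous, which proves (b).

It remains to prove (a) when $\mathfrak S$ is not polynomially bounded. In this case, $\delta(Q)=0$ means $m=1$. Define

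$$
\Lambda(y):=\{(x,v)\mid v\in\partial f(x)+\mathcal M(x,y)\}. \tag{3.4}
$$

For each $z$, the distance from $(\bar x(z),\bar v(z))$ to $\Lambda(y_k)$ tends to zero along some sequence $y_k\to0$. By monotonicity, there is $\sigma\in\{-1,0,1\}$ such that the distance to $\Lambda(\sigma t)$ tends to zero as $t\searrow0$. After shrinking, one value of $\sigma$ works for all $z$, and $\Lambda(\sigma t)$ is nonempty for $t<\tau$.

Choose definably a point $(x,v)\in\Lambda(\sigma t)$ which realizes this distance up to $t$, together with a multiplier $\lambda$. The family $y:=\sigma t$ satisfies $y'=0$. Lemma 2.2 gives $v^\top x'=(f\circ x)'$ after shrinking, and Lemma 2.1(a) yields (2.2). ∎

We can now state the first half of the main result.

**Theorem 3.6.** *For all definable data $f$ and $\Phi$, the following assertions hold.*

*(a) We have $\dim\Sigma_Q\le n+\delta(Q)$, and $\dim S_Q(v)\le\delta(Q)$ for generic $v\in\mathbb R^n$.*

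*(b) If $\delta(Q)=0$, then $f$ takes only finitely many values on the set of $Q$-stationary points of (P).*

*Proof.* Assertion (b) follows from Proposition 3.5(a) and Lemma 2.3(b). If $\mathfrak S$ is polynomially bounded, (a) follows from Proposition 3.5(b) and Lemma 2.3(a).

In the remaining case, we use the mapping $\Lambda$ from (3.4), now for arbitrary $m$. Fix $y$. By definable choice of multipliers and Lemma 2.2, each definable map into $\Lambda(y)$ satisfies (2.2) after shrinking. Hence $\dim\Lambda(y)\le n$, and therefore $\dim\operatorname{gph}\Lambda\le n+m$. We have

$$
\{0\}\times\Sigma_Q\subset\bigl(\{0\}\times\Lambda(0)\bigr)\cup\bigl(\operatorname{cl}\operatorname{gph}\Lambda\setminus\operatorname{gph}\Lambda\bigr).
$$

Thus $\dim\Sigma_Q\le n+m-1$. The fiber dimension formula completes the proof. ∎

### 3.3 Sharpness

The bound is attained for every cone and in every structure, already by linear objectives and continuously differentiable equality constraints. For $\delta(Q)=0$, this is clear from the example $\Phi(x)=\{x\}$.

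**Theorem 3.7.** *Let $\delta:=\delta(Q)\ge1$. There are a definable $C^1$ map $G\colon\mathbb R\times\mathbb R^\delta\to\mathbb R^m$ and a nonempty open set $V\subset\mathbb R^{1+\delta}$ such that the data $f:=0$ and $\Phi:=G$ satisfy*

$$
\dim S_Q(v)=\delta\qquad\text{and}\qquad\operatorname{int}f_v(S_Q(v))\ne\varnothing\qquad\text{for all }v\in V .
$$

*If $\mathfrak S$ is polynomially bounded and $\mathbb K=\mathbb Q$, then $G$ can be chosen polynomial. If $\mathfrak S$ is not polynomially bounded, then $G$ can be chosen $C^\infty$.*

*Proof.* We write $x=(\xi,z)$ and $v=(v_0,w)$. In both constructions below, we will have $M=\{0\}\times\mathbb R^\delta$. Since $f_v(0,z)=-w^\top z$, it suffices to find a nonempty open set of vectors $v$ with $w\ne0$ for which $S_Q(v)$ has interior points relative to $M$.

At a point where all $G_i$ are positive, any $\mu\in\mathbb R^m$ defines multipliers $\lambda_i:=\mu_i/G_i(x)$. With $y:=G(x)$, they satisfy

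$$
\lambda\odot y=\mu,\qquad G'(x)^\top\lambda=\sum_{i=1}^m\mu_i\nabla\log G_i(x). \tag{3.5}
$$

*The polynomially bounded case.* Let $a$ attain the maximum in Definition 3.2. After multiplication by a positive integer, we have $a_i\ge2$ for all $i$, and the $a_i$ are even integers if $\mathbb K=\mathbb Q$. The disjunctive cone $Q\cap a^\perp$ has a piece $F$ of dimension $\delta$. Let the columns of $B\in\mathbb R^{m\times\delta}$ form an orthonormal basis of its span, and set

$$
G_i(\xi,z):=|\xi|^{a_i}\bigl(1+(Bz)_i\bigr),\qquad i=1,\dots,m .
$$

Since $a^\top B=0$, the factors $1+(Bz)_i$ cannot all vanish. Hence $M=\{0\}\times\mathbb R^\delta$.

For $\|z\|<1$, let $R(z)$ be the diagonal matrix with entries $1/(1+(Bz)_i)$. The matrix $H(z):=B^\top R(z)B$ is positive definite, and $H(0)$ is the identity. The set $V:=\mathbb R\times(B^\top F\setminus\{0\})$ is open and nonempty. Fix $v\in V$. Then $Bw\in F$, so $BH(z)^{-1}w\in F\subset Q$ for all $z$ near $0$. For such $z$ and $\xi>0$, take

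$$
\mu:=BH(z)^{-1}w+\xi v_0\,a/\|a\|^2 .
$$

By (3.5), we obtain

$$
G'(\xi,z)^\top\lambda=\bigl(a^\top\mu/\xi,\;B^\top R(z)\mu\bigr)=\bigl(v_0,\;w+O(\xi)\bigr).
$$

Letting $\xi\searrow0$ shows $(0,z)\in S_Q(v)$.

*The remaining case.* Here $\delta=m-1$ and $\exp$ is definable. For $\xi\ne0$, set

$$
G_i(\xi,z):=\exp\bigl(-e^{z_i}/\xi^2\bigr)\quad(i<m),\qquad G_m(\xi,z):=\exp\bigl(-1/\xi^2\bigr),
$$

and let $G(0,z):=0$. This map is $C^\infty$, and $M=\{0\}\times\mathbb R^{m-1}$. For arbitrary $v$ and $z$, and for $\xi>0$, choose

$$
\mu_i:=-\xi^2e^{-z_i}w_i\quad(i<m),\qquad\mu_m:=\xi^2\sum_{i<m}w_i+\tfrac12\xi^3v_0 .
$$

Then (3.5) gives $G'(\xi,z)^\top\lambda=v$, and $\mu\to0\in Q$ as $\xi\searrow0$. Hence $S_Q(v)=M$ for all $v$, and we may take $V:=\{v\mid w\ne0\}$. ∎

Together, the two theorems identify the cones for which the classical finiteness results survive.

**Corollary 3.8.** *The following statements are equivalent, where (b) and (c) refer to all $n$ and all definable data.*

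*(a) We have $\delta(Q)=0$.*

*(b) The set $f(S_Q(0))$ is finite.*

*(c) The set $S_Q(v)$ is finite for generic $v$.*

*If $\mathfrak S$ is polynomially bounded, they are also equivalent to the next statement.*

*(d) For all definable data, all sequences as in Definition 3.1 satisfy $\lambda_k\odot y_k\to0$.*

*Proof.* Theorems 3.6 and 3.7 give the equivalence of (a), (b), and (c). Let $\mathfrak S$ be polynomially bounded. Then $\delta(\{0\})=0$, so (d) implies (b).

If (d) fails at a point $\bar x$, then $\|\lambda_k\odot y_k\|\ge c>0$ along a subsequence. Definable choice gives an admissible family over the constant map $(\bar x,0)$ with $\|\lambda\odot y\|\ge c$. For this family, $\nu\not\to0$. Lemmas 3.3 and 3.4(c) now yield $\delta(Q)\ge1$. ∎

The next example shows that the field of exponents really enters.

**Example 3.9.** Let $m=2$ and $\theta>0$, and supplement (1.1) by the condition

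$$
\lambda_{k,1}y_{k,1}+\theta\,\lambda_{k,2}y_{k,2}\to0 .
$$

This is $Q$-stationarity for $Q=(1,\theta)^\perp$. In a polynomially bounded structure, $\delta(Q)=1$ if $\theta\in\mathbb K$, and $\delta(Q)=0$ otherwise. Thus the resulting necessary condition admits only finitely many objective values in every semialgebraic problem if and only if $\theta$ is irrational.

**Remark 3.10.** Let $\mathfrak S$ be polynomially bounded.

(a) Suppose that (1.1) holds and that $\lambda_k-\rho_k\odot y_k$ is bounded for some vectors $\rho_k\in\mathbb R^m_+$. This is the form of the multipliers in quadratic penalty and safeguarded augmented Lagrangian methods, even with a separate penalty parameter for each constraint. Then $\bar x$ is $\mathbb R^m_+$-stationary. Since $\delta(\mathbb R^m_+)=0$, the objective values of all such limits lie in one finite set which depends only on (P).

(b) Let $\Phi(x)=\Gamma(x)\times(x-C)$ with $\Gamma\colon\mathbb R^n\rightrightarrows\mathbb R^l$. Decoupled AM-stationarity in the sense of [16, Definition 4.1] requires the last $n$ components of $y_k$ to vanish. It therefore implies $Q$-stationarity for $Q=\mathbb R^l\times\{0\}$. The generic dimension of the set of such points is at most $l-1$, whatever the definable closed set $C$ is.

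## 4 Applications

### 4.1 Asymptotic regularity and metric subregularity

Let $\mathcal M_Q(\bar x)$ be the set of all $v$ with $(\bar x,v)\in\Sigma_Q$ for the objective $f=0$. We call $\bar x\in M$ *$Q$-regular* if $\mathcal M_Q(\bar x)\subset\mathcal M(\bar x,0)$. For $Q=\mathbb R^m$, this is AM-regularity.

By [16, Example 3.14], metric subregularity of $\Phi$ does not imply AM-regularity. If the defect is zero, such a failure is confined to a nowhere dense subset of $M$.

**Theorem 4.1.** *Let $\delta(Q)=0$. Then $M$ has a finite partition into definable $C^1$ manifolds $X$ such that*

$$
\mathcal M_Q(x)\subset(T_xX)^\perp\qquad\text{for all }x\in X. \tag{4.1}
$$

*Moreover, at all points $x$ of a dense, relatively open subset of $M$, metric subregularity of $\Phi$ at $(x,0)$ implies $Q$-regularity of $x$.*

*Proof.* Let $X\subset M$ be a cell of positive dimension, and let $X_0$ be the definable set of its points at which (4.1) fails. Suppose $\dim X_0=\dim X$. Then some open part of $X$ lies in $X_0$. Parametrize it by a definable diffeomorphism $\bar x$, and choose definably $\bar v(z)\in\mathcal M_Q(\bar x(z))$ with $\bar v(z)^\top\bar x'(z)\neq0$. This contradicts Proposition 3.5(a) for $f=0$.

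Hence (4.1) holds on the open part $X\setminus\operatorname{cl}X_0$ of $X$, and the remainder has smaller dimension. Decomposing the remainder into cells and repeating the argument gives the partition.

Each member of the partition is locally closed. Therefore the union of their interiors relative to $M$ is open and dense in $M$. At a point $x$ of this union, we have $\mathcal N_M(x)=(T_xX)^\perp\supset\mathcal M_Q(x)$. Finally, metric subregularity at $(x,0)$ implies the pre-image rule $\mathcal N_M(x)\subset\mathcal M(x,0)$, see [16, Section 3.2]. ∎

For $m=1$, the theorem applies to AM-regularity itself, in every o-minimal structure. For $m\ge2$, AM-regularity can fail on all of $M$. The following constraints extend a well-known two-dimensional example, cf. [4].

**Example 4.2.** For $m\ge2$ and $(\xi,z)\in\mathbb R\times\mathbb R^{m-1}$, let

$$
G(\xi,z):=(\xi z_1,\dots,\xi z_{m-1},-\xi)
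$$

and $\Phi:=G$. Since $\operatorname{dist}((\xi,z),M)=|\xi|\le\|G(\xi,z)\|$, the map is metrically subregular at all feasible points. At these points, we have $\mathcal M((0,z),0)=\mathbb R\times\{0\}$. Given $v=(v_0,w)$ and $\xi>0$, the multipliers

$$
\lambda_i:=w_i/\xi\quad(i<m),\qquad\lambda_m:=w^\top z/\xi-v_0
$$

satisfy $G'(\xi,z)^\top\lambda=v$. Hence no feasible point is AM-regular, and each is AM-stationary for every linear objective.

### 4.2 Nonlinear programs

Let $f$ and $G\colon\mathbb R^n\to\mathbb R^m$ be definable and $C^1$. We consider $p$ inequality and $q=m-p$ equality constraints, i.e.,

$$
\Phi(x):=G(x)-K,\qquad K:=\mathbb R^p_-\times\{0\}.
$$

A feasible point $\bar x$ is an AKKT point if there are $x_k\to\bar x$ and $\lambda_k\in\mathcal N_K(G(\bar x))$ with $\nabla f(x_k)+G'(x_k)^\top\lambda_k\to0$. CAKKT requires in addition that $\lambda_k\odot G(x_k)\to0$. In its multiplier form, see [3], AGP requires instead that $\lambda_{k,i}\min(0,G_i(x_k))\to0$ for all $i\le p$.

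These are instances of Definition 3.1. Indeed, $D^*\Phi(x,y)(\lambda)$ equals $\{G'(x)^\top\lambda\}$ if $\lambda\in\mathcal N_K(G(x)-y)$ and is empty otherwise. This inclusion implies $\lambda\odot y=\lambda\odot G(x)$, and it implies $\lambda\in\mathcal N_K(G(\bar x))$ for $(x,y)$ near $(\bar x,0)$. Conversely, given an AKKT sequence, we can take $y_k:=G(x_k)-G(\bar x)$.

In a polynomially bounded structure, Definition 3.2 gives the following values.

| Condition | Cone $Q$ | $\delta(Q)$ |
|---|---|---|
| AKKT | $\mathbb R^m$ | $m-1$ |
| AKKT with $\lambda_k^\top G(x_k)\to0$ | $(1,\dots,1)^\perp$ | $m-1$ |
| AGP, $q\ge1$ | $\mathbb R^p_+\times\mathbb R^q$ | $m-1$ |
| AGP, $q=0$ | $\mathbb R^m_+$ | $0$ |
| CAKKT | $\{0\}$ | $0$ |

The bounds in the first three rows are attained for every admissible choice of $p$ and $q$. To see this, take $z$ and $w$ with positive entries in Example 4.2. For small $\xi>0$, all multipliers are positive, so any of the constraints may be read as an inequality. Furthermore, the vector

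$$
\lambda\odot G(\xi,z)=(w_1z_1,\dots,w_{m-1}z_{m-1},\,v_0\xi-w^\top z)
$$

approaches each of the three cones as $\xi\searrow0$.

The last two rows, combined with Corollary 3.8 and Theorem 3.7, yield the next result.

**Corollary 4.3.** *Let $\mathfrak S$ be polynomially bounded. Then the following assertions hold without any constraint qualification.*

*(a) The objective takes finitely many values on the set of CAKKT points.*

*(b) For generic $v$, the program with objective $f_v$ has finitely many CAKKT points.*

*(c) If $q=0$, then AGP and CAKKT are equivalent.*

*If $\mathfrak S$ is not polynomially bounded, then (a) and (b) fail for some program in $\mathbb R^2$ with a linear objective and two definable $C^\infty$ equality constraints.*

Real analytic data are covered locally. For a closed ball $\mathbb B$, intersect $\operatorname{gph}\Phi$ with $\mathbb B\times\mathbb R^m$ and compose $f$ with the projection onto $\mathbb B$. The new data are globally subanalytic, and $Q$-stationarity is unchanged in the interior of $\mathbb B$. Hence (a) and (b) hold on each bounded set, and (c) holds as stated.

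### 4.3 Semidefinite programs

Let $f$ and $G$ be definable and $C^1$, where $G$ maps into the symmetric matrices, and consider the constraint $G(x)\preceq0$. A feasible point $\bar x$ is called a CAKKT point, see [1], if there are $x_k\to\bar x$ and $Z_k\succeq0$ such that

$$
\nabla f(x_k)+G'(x_k)^*Z_k\to0,\qquad Z_kG(x_k)+G(x_k)Z_k\to0 .
$$

This complementarity condition is not componentwise, because the eigenvectors of $G(x_k)$ may rotate. The method of Section 3 still applies.

**Theorem 4.4.** *If $\mathfrak S$ is polynomially bounded, then assertions (a) and (b) of Corollary 4.3 hold for this semidefinite program.*

*Proof.* Let $A$ be the definable set of all pairs $(x,v)$ such that $x$ is a CAKKT point for $f_v$. By Lemma 2.3(b), it suffices to verify (2.2) for a definable map $(\bar x,\bar v)\colon U\to A$.

Definable choice provides families $x\to\bar x$ and $Z\succeq0$ such that, with $Y:=G(x)$,

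$$
v:=\nabla f(x)+G'(x)^*Z\to\bar v,\qquad ZY+YZ\to0 .
$$

It also provides a definable spectral decomposition $Y=O\operatorname{diag}(y)O^\top$. The orthogonal matrices $O$ converge by monotonicity. Set $W:=O^\top ZO\succeq0$. Then $(y_i+y_j)W_{ij}\to0$ for all $i,j$, and in particular $y_iW_{ii}\to0$. Since $W_{ij}^2\le W_{ii}W_{jj}$, we obtain

$$
(y_i-y_j)^2W_{ij}^2\le(y_i+y_j)^2W_{ij}^2+4\,|y_iW_{ii}|\,|y_jW_{jj}|\to0 .
$$

Shrink according to Lemma 2.1, and let $\partial_\alpha$ denote differentiation with respect to $z_\alpha$. The chain rule gives

$$
v^\top\partial_\alpha x-\partial_\alpha(f\circ x)=\operatorname{tr}(Z\,\partial_\alpha Y)=\sum_iW_{ii}\,\partial_\alpha y_i+\sum_{i\ne j}(y_j-y_i)W_{ij}\,(O^\top\partial_\alpha O)_{ij}.
$$

By Lemma 2.1(b), either $y_i\equiv0$ or $\partial_\alpha y_i/y_i$ is bounded as $t\searrow0$. By Lemma 2.1(a), $\partial_\alpha O$ is bounded as well. Hence both sums tend to zero. Passing to the limit on the left by Lemma 2.1(a) gives (2.2). ∎

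## 5 Conclusions

We determined how large the set of asymptotically stationary points of a definable program can be. For AM-stationarity, its generic dimension can reach $m-1$ and cannot exceed it. Conditions on the products of multipliers and residuals lower this number exactly to the defect $\delta(Q)$. In polynomially bounded structures, the Sard theorem returns precisely for those conditions which force all products to vanish in the limit. In all other structures, no condition of this kind restores it when $m\ge2$.

Our upper bound uses that each piece of $Q$ is open in a fixed subspace, and we make no claim about cones with curved boundary. Theorem 4.4 suggests a further problem, namely to classify the systems of bilinear conditions on $(y_k,\lambda_k)$, not necessarily diagonal, which yield a Sard theorem.
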